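\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\la{\lambda}
\def\e{\mathbf{e}}
\def\T{\mathsf{T}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\df{\delta_{\mathrm f}}
\def\dc{\delta_{\mathrm c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Local Smith-McMillan transformations\\ of least McMillan degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for the least McMillan degree of a right transformation that reveals the local Smith-McMillan form of a rational matrix $R(\la)$ at a finite point. For the full form, where the transformation includes a basis of the right null space, we give an exact formula in terms of two chains of subspaces defined by the Laurent expansion of $R(\la)$. The minimum is attained by a unimodular matrix, which can be constructed in polynomially many arithmetic operations. When $R(\la)$ has full column rank, we also express the largest and the generic value of the minimum in terms of the structural indices. For the compact form, which omits the null space, we obtain a rank formula when there are at most two distinct structural indices. With three distinct indices, deciding whether the minimum is at most a given integer is NP-hard, and is equivalent to deciding the solvability of polynomial systems over $\C$. This holds already for polynomial matrices with rational coefficients and a one-dimensional right null space.
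\end{abstract}

\section{Introduction}

Near a point $\la_0$, the poles and zeros of a linear system with transfer function $R(\la)\in\C(\la)^{m\times n}$ are described by the structural indices $\sigma_1\le\dots\le\sigma_r$ of its local Smith-McMillan form, where $r$ is the normal rank \cite{Kai,VDV}. The corresponding input directions are described by the transformation that produces this form. Noferini and Van Dooren \cite{NV} introduced a compact version of the decomposition,
\begin{equation}\label{compact}
R(\la)N_r(\la)=\hat M(\la)\Lambda(\la),\qquad \Lambda(\la)=\diag\big((\la-\la_0)^{\sigma_1},\dots,(\la-\la_0)^{\sigma_r}\big),
\end{equation}
in which $\hat M(\la_0)$ has full column rank and the null spaces are left out. They computed it by a Toeplitz rank search and linked the columns of $N_r(\la)$ to maximal sets of root polynomials and root vectors \cite{DN,NV2}.

The transformation is far from unique, and it is a transfer function in its own right: a precompensator that sorts the inputs by the order to which they are blocked at $\la_0$. The cost of building it is its number of states, which is its McMillan degree. This suggests two questions. How many states are needed? Does leaving out the null space make an optimal transformation easier to find?

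The algorithms of \cite{NV} and of Wilkening and Yu \cite{WY} return transformations whose degrees are bounded in terms of the $\sigma_j$. The conclusions of \cite{NV} describe the computed transformation as being of minimal degree, but we will see that its degree and its McMillan degree can both exceed the minimum by an arbitrarily large factor. Exact answers are known in two special situations. The null space on its own is covered by Forney's minimal bases \cite{For}. For a nonsingular matrix with two distinct structural indices, the question is a minimal partial realization or tangential interpolation problem \cite{ABKW,GKL,Kal,Tet}. In general, the columns must satisfy interpolation conditions of different orders while sharing one state space, and we know of no earlier treatment of this problem.

In this paper we solve it for the full form of an arbitrary rational matrix (Theorem \ref{th:main}). The formula compares the local Smith-McMillan form with a local Wiener-Hopf factorization (Corollary \ref{cor:WH}), and it extends the rank formula of partial realization theory. For the compact form, the answer to the second question is negative. Discarding a single null vector turns a problem solvable in polynomial time into an NP-hard one, even with only three distinct structural indices (Theorem \ref{th:hard}). Neither number can be lowered: the compact problem is solvable in polynomial time if there is no right null space, or if there are at most two distinct indices.

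Section \ref{sec:back} fixes the definitions and shows that rational transformations are no cheaper than polynomial ones. Section \ref{sec:full} treats the full form and Section \ref{sec:comp} the compact form. Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} concludes. A pole placement argument is deferred to the Appendix.

\section{Background and definitions}\label{sec:back}

\subsection{Full and compact transformations}

A translation preserves McMillan degrees, so we take $\la_0=0$, and we often drop the argument $\la$. Let $\cO$ be the ring of rational functions without a pole at $0$. Throughout, $R\ne0$ is an $m\times n$ rational matrix of normal rank $r$. We set $\sigma_j=\infty$ for $r<j\le n$, with the conventions $\la^\infty=0$ and $\infty\pm1=\infty$. We write $a_+=\max(a,0)$.

\begin{definition}
A \emph{compact transformation} of $R$ is a matrix $N_r\in\cO^{n\times r}$ such that $RN_r=\hat M\Lambda$, where $\hat M\in\cO^{m\times r}$ and $\rank\hat M(0)=r$. A \emph{full transformation} is a matrix $N\in\cO^{n\times n}$ such that $N(0)$ is invertible and $RN=[\hat M\Lambda,\ 0]$, with $\hat M$ as before. Their least McMillan degrees are denoted by $\dc(R)$ and $\df(R)$, respectively.
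\end{definition}

Full transformations exist, since they are exactly the right factors in the local Smith-McMillan form. We have $\dc(R)\le\df(R)$, with equality if $r=n$. Left transformations are covered by transposition.

For $t\in\Z\cup\{\infty\}$ define
\[
\cL_t=\{f\in\cO^n: Rf\in\la^t\cO^m\},\qquad \cL_t(0)=\{f(0):f\in\cL_t\}.
\]
Then $\la\cL_t\subseteq\cL_{t+1}\subseteq\cL_t$, and $\cL_\infty$ is the intersection of the $\cL_t$ with $t\in\Z$. Let $N^0=[x_1,\dots,x_n]$ be any full transformation, with $RN^0=[\hat M^0\Lambda,\ 0]$. As $\hat M^0$ has a left inverse over $\cO$, every $g\in\C(\la)^n$ satisfies
\begin{equation}\label{coord}
RN^0g\in\la^t\cO^m\iff \la^{\sigma_j}g_j\in\la^t\cO\quad(j=1,\dots,r).
\end{equation}
In particular, $\cL_t=\cO^n$ for $t\le\sigma_1$, and $\cL_t(0)=\spn\{x_j(0):\sigma_j\ge t\}$.

The next lemma is a version of the usual characterization of maximal sets of root vectors \cite{DN,NV2,WY}.

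\begin{lemma}\label{lem:char}
Let $y_j\in\cO^n$. The matrix $[y_1,\dots,y_r]$ is a compact transformation if and only if $y_j\in\cL_{\sigma_j}$ for all $j$ and the $y_j(0)$ are linearly independent modulo $\cL_\infty(0)$. The matrix $[y_1,\dots,y_n]$ is a full transformation if and only if $y_j\in\cL_{\sigma_j}$ for all $j$ and the $y_j(0)$ are linearly independent.
\end{lemma}
\begin{proof}
The conditions $y_j\in\cL_{\sigma_j}$, $j\le r$, say that $R[y_1,\dots,y_r]=\hat M\Lambda$ with $\hat M$ over $\cO$. Let $H$ be the top $r\times r$ block of $(N^0)^{-1}[y_1,\dots,y_r]$. Then $\hat M=\hat M^0\Lambda H\Lambda^{-1}$, so $\Lambda H\Lambda^{-1}$ has entries in $\cO$. Hence $\rank\hat M(0)=r$ if and only if $\det H(0)\ne0$, which is the stated independence. The second claim follows, because $n-r$ independent vectors in $\cL_\infty(0)$ span that space.
\end{proof}

\subsection{The McMillan degree}

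The backward shift on $\cO^n$ is $Sf=(f-f(0))/\la$. For a matrix $N$ over $\cO$, put
\[
X(N)=\spn_\C\{S^bN\e_j:\ b\ge1,\ \text{all }j\}.
\]
We use the following facts from realization theory \cite{Kai}. The McMillan degree $\delta(N)$, which counts the poles of $N$ including those at infinity, equals $\dim X(N)$. It is also the rank of the block Hankel matrix of the Taylor coefficients $N_1,N_2,\dots$, and the least size of $A$ in a realization
\[
N(\la)=N(0)+\la C(I-\la A)^{-1}B .
\]
If $N$ is polynomial, $\delta(N)$ is the largest degree of a minor of any order. It then lies between $\deg N$ and the sum of the column degrees.

\subsection{Rational versus polynomial transformations}

In \cite{NV}, $N_r$ is required to be polynomial with a polynomial left inverse. This restriction costs nothing.

\begin{lemma}\label{lem:poly}
The value $\df(R)$ is attained by a unimodular matrix, and $\dc(R)$ is attained by a polynomial matrix with a polynomial left inverse.
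\end{lemma}
\begin{proof}
Let $N$ be an optimal full transformation. Theorem \ref{th:tri} in the Appendix gives a lower triangular $K\in\cO^{n\times n}$ with $K(0)=I$ such that $NK$ is unimodular and $\delta(NK)\le\delta(N)$. Column $j$ of $NK$ is an $\cO$-linear combination of columns $j,\dots,n$ of $N$, so it lies in $\cL_{\sigma_j}$. By Lemma \ref{lem:char}, $NK$ is a full transformation.

For an optimal $N_r$, apply Theorem \ref{th:tri} to $[Y,N_r]$, where $Y$ is constant and $[Y,N_r(0)]$ is invertible. The last $r$ columns of $[Y,N_r]K$ form a compact transformation for the same reason. They are part of a unimodular matrix of McMillan degree at most $\delta(N_r)$.
\end{proof}

\section{Constructing a full transformation of least degree}\label{sec:full}

\subsection{The degree formula}

Call $u$ \emph{polar} if $u\in\la^{-1}\C[\la^{-1}]^n$. Every rational vector is uniquely the sum of a polar vector and a vector of $\cO^n$, its regular part. For $t\in\Z$ define two subspaces of $\C^m$:
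\begin{align*}
\cY_t&=\{(\la^{-t}Rf)(0):\ f\in\cO^n,\ Rf\in\la^t\cO^m\},\\
\cZ_t&=\{(\la^{-t}Ru)(0):\ u\text{ polar},\ Ru\in\la^t\cO^m\}.
\end{align*}
By \eqref{coord},
\begin{equation}\label{Y}
\cY_t=\spn\{\hat M^0(0)\e_j:\sigma_j\le t\}.
\end{equation}
These are the increasing column spaces found by the Toeplitz rank search \cite{NV,VDV}. The spaces $\cZ_t$ decrease with $t$ and supply the additional information that we need.

\begin{theorem}\label{th:main}
For every nonzero rational matrix $R$,
\begin{equation}\label{formula}
\df(R)=\sum_{t\in\Z}\dim(\cY_t\cap\cZ_t),
\end{equation}
and this value is attained by a unimodular transformation.
\end{theorem}

The proof uses a third chain. For $t\in\Z\cup\{\infty\}$, let $\cP_t$ be the space of regular parts of the vectors $x\in\C(\la)^n$ with $Rx\in\la^t\cO^m$. Clearly $\cP_{t+1}+\cL_t\subseteq\cP_t$.

\begin{lemma}\label{lem:P}
\begin{enumerate}
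\item[(a)] $S\cP_t\subseteq\cP_{t-1}$.
\item[(b)] For every full transformation $[x_1,\dots,x_n]$,
\[
\cP_t=\cL_t+\spn\{S^bx_j:\ b\ge1,\ b+t\le\sigma_j\}.
\]
In particular, $\cP_t=\cP_\infty+\cL_t$ for $t\ge\sigma_r$.
\item[(c)] For $t\in\Z$, $(\cP_{t+1}\cap\cL_t)/\cL_{t+1}$ is isomorphic to $\cY_t\cap\cZ_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $f$ is the regular part of $x$, then $Sf$ is the regular part of $x/\la$.

(b) Split $g$ in \eqref{coord} into its regular and polar parts. This shows that $Rx\in\la^t\cO^m$ exactly when $x$ is the sum of an element of $\cL_t$ and a linear combination of the $\la^{-b}x_j$ with $b\ge1$ and $b+t\le\sigma_j$. The regular part of $\la^{-b}x_j$ is $S^bx_j$.

(c) The map $f\mapsto(\la^{-t}Rf)(0)$ sends $\cL_t$ onto $\cY_t$, with kernel $\cL_{t+1}$. A vector $f\in\cL_t$ lies in $\cP_{t+1}$ if and only if $Rf+Ru\in\la^{t+1}\cO^m$ for some polar $u$. This means that the image of $f$ lies in $\cZ_t$.
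\end{proof}

The lower bound in Theorem \ref{th:main} now follows. Let $N$ be any full transformation and put $X=X(N)$. By (b),
\[
\cP_{t+1}\cap\cL_t\subseteq(X+\cL_{t+1})\cap\cL_t=(X\cap\cL_t)+\cL_{t+1}.
\]
By (c), $\dim(\cY_t\cap\cZ_t)\le\dim(X\cap\cL_t)-\dim(X\cap\cL_{t+1})$. Summing over $t$ shows that the right hand side of \eqref{formula} is at most $\dim X=\delta(N)$.

\subsection{A realization that meets the bound}\label{sec:constr}

We first rewrite the sum, by a count familiar from partial realization and from minimal rank completion of triangular patterns \cite{GKL,KW}. By Lemma \ref{lem:P}(b), the spaces $\cP_t/\cL_t$ are finite dimensional. Put
\[
c_t=\dim\cP_t/(\cP_{t+1}+\cL_t)\quad(t\in\Z),\qquad c_\infty=\dim\cP_\infty/\cL_\infty .
\]
For finite $t$ we have $c_t=0$ unless $\sigma_1<t<\sigma_r$. The natural map $\cP_{t+1}/\cL_{t+1}\to\cP_t/\cL_t$ has a kernel of dimension $\dim(\cY_t\cap\cZ_t)$ and a cokernel of dimension $c_t$. Hence
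\[
\dim\cP_{t+1}/\cL_{t+1}-\dim\cP_t/\cL_t=\dim(\cY_t\cap\cZ_t)-c_t .
\]
For $t\le\sigma_1$, the space $\cP_t/\cL_t$ is zero. For $t\ge\sigma_r$ it is isomorphic to $\cP_\infty/(\cP_\infty\cap\cL_t)$. The finite dimensional spaces $(\cP_\infty\cap\cL_t)/\cL_\infty$ decrease and have zero intersection, so $\dim\cP_t/\cL_t=c_\infty$ for large $t$. Summation gives
\begin{equation}\label{count}
\sum_{t\in\Z}\dim(\cY_t\cap\cZ_t)=c_\infty+\sum_{t\in\Z}c_t=:\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:poly} and the lower bound, it is enough to find a full transformation with a realization of size $\delta$.

Choose $c_\infty$ vectors that form a basis of $\cP_\infty$ modulo $\cL_\infty$, and give them the label $\infty$. For each integer $q$, choose $c_q$ vectors that form a basis of $\cP_q$ modulo $\cP_{q+1}+\cL_q$, and give them the label $q$. Let $F=[f_1,\dots,f_\delta]$ collect these vectors, and let $q_k$ be the label of $f_k$. Then
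\begin{equation}\label{span}
\cP_q=\cL_q+\spn\{f_k:q_k\ge q\}\qquad(q\in\Z\cup\{\infty\}).
\end{equation}
Indeed, this holds for $q\ge\sigma_r$ by Lemma \ref{lem:P}(b), and follows for smaller $q$ by descending induction.

Fix a full transformation $N^0=[x_1,\dots,x_n]$. By Lemma \ref{lem:P}(a), $Sf_k\in\cP_{q_k-1}$ and $Sx_j\in\cP_{\sigma_j-1}$. So \eqref{span} gives constant matrices $A,B$ and matrices $G,H$ over $\cO$ with
\begin{equation}\label{AB}
SF=FA+G,\qquad SN^0=FB+H,
\end{equation}
such that
\begin{align*}
A_{lk}&=0\ \text{ unless }q_l\ge q_k-1, & G\e_k&\in\cL_{q_k-1},\\
B_{lj}&=0\ \text{ unless }q_l\ge\sigma_j-1, & H\e_j&\in\cL_{\sigma_j-1}.
\end{align*}
We now drop the remainders $G$ and $H$, and define
\[
N=N^0(0)+\la F(0)(I-\la A)^{-1}B .
\]
The first equation in \eqref{AB} gives $F=(F(0)+\la G)(I-\la A)^{-1}$. Substituting this in the second yields
\begin{equation}\label{diff}
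(N^0-N)\e_j=\la H\e_j+\sum_{b\ge0}\la^{b+2}GA^bB\e_j .
\end{equation}
The vector $A^bB\e_j$ is supported on indices $l$ with $q_l\ge\sigma_j-1-b$. Therefore $GA^bB\e_j\in\cL_{\sigma_j-2-b}$, and every term on the right of \eqref{diff} lies in $\cL_{\sigma_j}$.

Each Laurent coefficient of $R(N^0-N)\e_j$ involves only finitely many of these terms. So the coefficients of order below $\sigma_j$ vanish, and $N\e_j\in\cL_{\sigma_j}$. This includes the case $\sigma_j=\infty$. As $N(0)=N^0(0)$ is invertible, $N$ is a full transformation by Lemma \ref{lem:char}.
\end{proof}

\subsection{Evaluating the formula}\label{sec:eval}

Multiplying $R$ by a nonzero scalar function does not change its transformations. We may therefore suppose here that $R=\sum_{i=0}^dR_i\la^i$ is polynomial, with $d\ge1$.

\begin{corollary}\label{cor:alg}
For a polynomial matrix $R$ with rational coefficients, $\df(R)$ can be computed in polynomial time. For complex coefficients, a unimodular transformation of McMillan degree $\df(R)$ can be constructed with a number of arithmetic operations and zero tests polynomial in $m,n,d$.
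\end{corollary}
\begin{proof}
We have $\cY_t=0$ for $t<0$ and $\cZ_t=0$ for $t\ge d$, so only $0\le t<d$ matters in \eqref{formula}. The space $\cY_t$ is determined by the block Toeplitz matrix of $R_0,\dots,R_t$.

Consider next a polar vector $u=\sum_{b\ge1}u_b\la^{-b}$. The product $Ru$ is polynomial if and only if $\sum_iR_iu_{b+i}=0$ for all $b\ge1$, and it then depends only on $(u_1,\dots,u_d)$. Let $V_k\subseteq\C^{nd}$ consist of the tuples $(u_1,\dots,u_d)$ of those solutions that have $u_b=0$ for $b>k$. The $V_k$ increase, and $V_{k+1}$ is obtained from $V_k$ by one step of the recurrence, by a rule independent of $k$. So they are constant for $k\ge nd$. Thus poles of order at most $nd$ suffice for $\cZ_t$, and \eqref{formula} reduces to linear algebra on block Toeplitz matrices of polynomial size.

For the construction, start from a polynomial $N^0$ of degree at most $rd$. One is obtained from null vectors of the block Toeplitz matrices of $R$, together with a minimal basis of $\ker R$. By Lemma \ref{lem:P}(b), the $f_k$ can be selected among the $S^bx_j$. Then \eqref{AB} is a linear problem in the space $X(N^0)$, of dimension at most $nrd$. The normalization in the Appendix also requires only linear algebra.
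\end{proof}

There is also an expression for \eqref{formula} in terms of indices. Compressing and reducing the columns of $R(1/z)$ gives a unimodular $U(z)$ with
\[
R(\la)U(1/\la)=\big[\Gamma(\la)\diag(\la^{\kappa_1},\dots,\la^{\kappa_r}),\ 0\big],\qquad\kappa_1\ge\dots\ge\kappa_r,
\]
where $\Gamma\in\cO^{m\times r}$ and $\rank\Gamma(0)=r$ \cite{Kai}. The $\kappa_i$ are local Wiener-Hopf indices of $R$; compare \cite{FW}. The matrices $\Gamma$ and $\hat M^0$ have the same rational column space and full rank at $0$. Hence $\Gamma(0)=\hat M^0(0)T$ for an invertible $T$. Let $T=T_1\Pi T_2$ be its Bruhat decomposition, with $T_1,T_2$ upper triangular and $\Pi\e_i=\e_{\pi(i)}$.

\begin{corollary}\label{cor:WH}
We have $\df(R)=\sum_{i=1}^r(\kappa_i-\sigma_{\pi(i)})_+$. If $R$ is square and nonsingular, this equals $\frac12\sum_i|\kappa_i-\sigma_{\pi(i)}|$.
\end{corollary}
\begin{proof}
Multiplication by $U(1/\la)$ is a bijection on polar vectors, so $\cZ_t=\spn\{\Gamma(0)\e_i:\kappa_i>t\}$. Together with \eqref{Y}, this shows that $\cY_t$ is spanned by leading columns of $\hat M^0(0)T_1$, and $\cZ_t$ by leading columns of $\hat M^0(0)T_1\Pi$. Thus
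\[
\dim(\cY_t\cap\cZ_t)=\#\{i:\sigma_{\pi(i)}\le t<\kappa_i\},
\]
and we sum over $t$. In the nonsingular case, determinants give $\sum\kappa_i=\sum\sigma_i$.
\end{proof}

\subsection{Largest and generic values}

Suppose that $r=n$. Then $R=\hat M\Lambda W$, where $W\in\cO^{n\times n}$ and $W(0)$ is invertible. The spaces $\cL_t$, and hence $\df(R)$, do not depend on $\hat M$. Put
\[
\alpha_q=\sum_i(q-\sigma_i)_+,\qquad\beta_q=\sum_j(\sigma_j-q)_+,\qquad\tau=\Big\lfloor\frac1n\sum_j\sigma_j\Big\rfloor .
\]

\begin{theorem}\label{th:gen}
Among matrices of full column rank with indices $\sigma_1\le\dots\le\sigma_n$, the largest value of $\df(R)=\dc(R)$ is
\begin{equation}\label{worst}
\sum_{i\le n/2}(\sigma_{n+1-i}-\sigma_i-1)_+ .
\end{equation}
If the Taylor coefficients $W_0,\dots,W_{\sigma_n-\sigma_1}$ lie in a suitable nonempty Zariski open set, the value is $\max(\alpha_\tau,\beta_{\tau+1})$.
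\end{theorem}
\begin{proof}
Take $N^0=W^{-1}$. Here $c_\infty=0$, and $\dim\cO^n/\cL_q=\alpha_q$ by \eqref{coord}.

\emph{The largest value.} Let $\theta\in\Z$. Lemma \ref{lem:P}(b) gives $c_q\le\beta_q-\beta_{q+1}$, so $\sum_{q\ge\theta}c_q\le\beta_\theta$. Also $c_q\le\dim\cP_q/\cP_{q+1}$ and $c_{\theta-1}\le\dim\cP_{\theta-1}/\cL_{\theta-1}$, so $\sum_{q<\theta}c_q\le\alpha_{\theta-1}$. Therefore $\df(R)$ is at most the sum of the distances from the $\sigma_j$ to $[\theta-1,\theta]$. Choose this interval to contain $\sigma_{\lceil n/2\rceil}$ and to lie in each of the nested intervals $[\sigma_i,\sigma_{n+1-i}]$, $i\le n/2$, that has positive length. The sum of distances is then \eqref{worst}.

For sharpness, consider $\left[\begin{smallmatrix}1&-\la^{s-1}\\0&\la^s\end{smallmatrix}\right]$ with $s\ge2$. The polar vectors $\la^{t+1-s}\e_2$ show that $\e_1\in\cY_t\cap\cZ_t$ for $0\le t\le s-2$. Formula \eqref{formula} is additive under direct sums. So \eqref{worst} is attained by a direct sum of such blocks, with $s=\sigma_{n+1-i}-\sigma_i$ and multiplied by $\la^{\sigma_i}$, and of scalar blocks for the remaining indices.

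\emph{The generic value.} For $q'\in\{q,q+1\}$, define an $\alpha_q\times\beta_{q'}$ matrix $H_{q,q'}$ as follows. Its rows are indexed by $(i,a)$ with $0\le a<q-\sigma_i$, and its columns by $(j,b)$ with $1\le b\le\sigma_j-q'$. Its entries are the coefficients of $\la^a$ in $\e_i^\T WS^bx_j$. By \eqref{coord} and Lemma \ref{lem:P}(b), its rank is $\dim(\cP_{q'}+\cL_q)/\cL_q$. Hence
\begin{equation}\label{ranks}
\df(R)=\sum_q\big(\rank H_{q,q}-\rank H_{q,q+1}\big).
\end{equation}
Only finitely many of these matrices are nonempty. Their entries are polynomials in $W_0,\dots,W_{\sigma_n-\sigma_1}$ and $1/\det W_0$.

Each of them has full rank for some $W$. To see this, take $W=I-E$, where $E(0)=0$ and $E$ is supported on the rows $i$ with $\sigma_i<q$ and the columns $j$ with $\sigma_j>q'$. These index sets are disjoint, so $N^0=I+E$, and the entry of $H_{q,q'}$ is the coefficient of $\la^{a+b}$ in $E_{ij}$. The $(i,j)$ blocks are thus arbitrary Hankel matrices, or arbitrary Toeplitz matrices once the order of $b$ is reversed. Every block of a partitioned rectangular identity matrix is Toeplitz, so full rank occurs.

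On a nonempty Zariski open set, the $q$th term of \eqref{ranks} is therefore $\min(\alpha_q,\beta_q)-\min(\alpha_q,\beta_{q+1})$. Since $\beta_q-\alpha_q=\sum_j\sigma_j-nq$, this term is $0$ for $q<\tau$, is $(\alpha_\tau-\beta_{\tau+1})_+$ for $q=\tau$, and is $\beta_q-\beta_{q+1}$ for $q>\tau$. The sum is $\max(\alpha_\tau,\beta_{\tau+1})$.
\end{proof}

When the mean of the indices is an integer, the generic value is $\frac12\sum_j|\sigma_j-\tau|$, half their total deviation from the mean.

\section{Compact transformations of least degree}\label{sec:comp}

Any null vector in $\cO^n$ may be added to a column of $N_r$. In the compact problem these null vectors need not be realized themselves, but they can change which states the columns have in common.

\subsection{One structural index at a time}

Let $t$ be a structural index of multiplicity $n_t$, so that $\cL_t(0)/\cL_{t+1}(0)$ has dimension $n_t$. Let $g_{t,k}$ be the dimension of the subspace of this quotient spanned by the $f(0)$, where $f\in\cL_t$ is polynomial and $\deg f\le k$. Put
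\[
\mu_t=\sum_{k\ge0}(n_t-g_{t,k}).
\]
Since $\la^{t-\sigma_1}\cO^n\subseteq\cL_t$, truncation gives $g_{t,k}=n_t$ for $k\ge t-\sigma_1-1$. Thus $\mu_{\sigma_1}=0$, and each $\mu_t$ is computable in polynomial time from block Toeplitz matrices. The following argument is in the style of \cite{For}.

\begin{theorem}\label{th:two}
We have $\max_t\mu_t\le\dc(R)\le\sum_t\mu_t$, where $t$ runs over the distinct structural indices. In particular, if there are at most two of them, then $\dc(R)=\mu_{\sigma_r}$.
\end{theorem}
\begin{proof}
Call $n_t$ polynomial vectors in $\cL_t$ a \emph{$t$-family} if their values at $0$ form a basis of $\cL_t(0)$ modulo $\cL_{t+1}(0)$. By Lemma \ref{lem:char} and a dimension count, a polynomial compact transformation is the same as a choice of one $t$-family for each $t$.

A $t$-family has at least $n_t-g_{t,k}$ members of degree greater than $k$. So the sum of its degrees is at least $\mu_t$, and choosing vectors by increasing degree attains this value. This proves the upper bound.

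For the lower bound, take an optimal polynomial $N_r$ from Lemma \ref{lem:poly}, and make its $t$-family column reduced by a unimodular right factor. The result is again a $t$-family. The sum of its degrees is the largest degree of its maximal minors, which is at most $\delta(N_r)$.
\end{proof}

\subsection{Three indices and one null vector}

Let QS be the problem of deciding whether a system of equations of degree at most two, with rational coefficients, has a complex solution. Arbitrary polynomial systems reduce to QS by introducing new variables. QS is NP-hard, since the equations $v_j^2=1$, $\sum_ja_jv_j=0$ encode the partition problem. The use of such systems to prove hardness of rank minimization goes back at least to \cite{BFS}.

\begin{theorem}\label{th:hard}
Given the list of coefficients of a polynomial matrix $R$ over $\mathbb Q$ and an integer $k$, deciding whether $\dc(R)\le k$ is equivalent to QS under polynomial time many-one reductions. In particular, it is NP-hard. This remains true if $R$ is $r\times(r+1)$, has normal rank $r$, and has exactly three distinct structural indices.
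\end{theorem}

By Lemma \ref{lem:poly}, the statement holds equally under the polynomial normalization of \cite{NV}. We first put QS in a convenient form.

\begin{lemma}\label{lem:bil}
From an instance of QS one can construct, in polynomial time, a vector $w\in\mathbb Q^h$ and a matrix $G=\sum_{a=2}^\ell G_a\la^a\in\mathbb Q[\la]^{h\times(p+1)}$, with $\ell\ge3$ and $G_\ell$ of full column rank, such that the instance is solvable if and only if
\begin{equation}\label{bil}
w=\sum_{a=2}^\ell G_aZ_zy_a,\qquad Z_z:=\begin{bmatrix}I_p\\ z^\T\end{bmatrix},
\end{equation}
for some $z,y_2,\dots,y_\ell\in\C^p$.
\end{lemma}
\begin{proof}
After homogenization, the instance asks for $y\in\C^p$ with $\e_1^\T y=1$ and $y^\T Qy=0$ for all $Q$ in a given list. Replace these quadratic equations by $z^\T Qy=0$, and add
\[
z^\T\e_1\e_1^\T y=1,\qquad z^\T(\e_j\e_1^\T-\e_1\e_j^\T)y=0\quad(j=2,\dots,p),
\]
which force $z=y$. We obtain an equivalent system $\e_1^\T y=1$, $z^\T Q_iy=\gamma_i$ $(i=1,\dots,\nu)$. Put $\ell=\nu+3$ and
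\[
G=\begin{bmatrix}\la^2\e_1^\T&0\\ \la^{i+2}I_p-\la^2Q_i&0\\ 0&\la^{i+2}\\ \la^\ell I_p&0\\ 0&\la^\ell\end{bmatrix},\qquad
w=\begin{bmatrix}1\\0\\\gamma_i\\0\\0\end{bmatrix},
\]
where the second and third block rows occur once for each $i=1,\dots,\nu$. Then \eqref{bil} reads $\e_1^\T y_2=1$, $y_{i+2}=Q_iy_2$, $z^\T y_{i+2}=\gamma_i$ and $y_\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
With the data of Lemma \ref{lem:bil}, put $s=(p+1)\ell+1$ and
\begin{equation}\label{Rhard}
R=\begin{bmatrix}I_h&-\la w&-G\\0&\la^2&0\\0&0&\la^s[I_p,\ 0]\end{bmatrix}.
\end{equation}
This matrix has $r=h+1+p$ rows and $n=r+1$ columns. It equals $[\diag(I_h,\la^2,\la^sI_p),\ 0]\,W$, where $W$ is unimodular and $W(0)=I$. So its distinct indices are $0,2,s$, and $\cL_\infty(0)$ is spanned by $\e_n$.

Partition vectors as $(u;v;x)$, with blocks of sizes $h$, $1$, $p+1$. Then $\cL_3(0)$ consists of the constant vectors $(0;0;x)$, and
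\begin{align*}
(u;v;x)\in\cL_2&\iff u\equiv\la wv\pmod{\la^2},\\
(u;v;x)\in\cL_s&\iff u\equiv\la wv+Gx\pmod{\la^s}\ \text{ and }\ v\equiv0\pmod{\la^{s-2}}.
\end{align*}
We claim that $\dc(R)\le p\ell$ if and only if \eqref{bil} is solvable.

Suppose that \eqref{bil} holds. The $p$ columns of $\Xi=(GZ_z;0;Z_z)$ lie in $\cL_s$ and have degree $\ell$. The vector $\phi=\sum_{a=2}^\ell S^a\Xi y_a$ lies in $X(\Xi)$ and satisfies $\phi(0)=(w;0;0)$. Hence $\xi=\e_{h+1}+\la\phi$ lies in $\cL_2$. The top $r\times r$ block of $N_r=[\e_1,\dots,\e_h,\xi,\Xi]$ equals $I$ at $\la=0$, so $N_r$ is a compact transformation by Lemma \ref{lem:char}. Since $S\xi=\phi\in X(\Xi)$, we get $\delta(N_r)=\delta(\Xi)\le p\ell$.

Conversely, suppose that $\dc(R)\le p\ell$. By Lemma \ref{lem:poly} there is a polynomial compact transformation $N_r$ with $\deg N_r\le\delta(N_r)\le p\ell$. Let $\xi$ be its column of index $2$, and $\Xi$ its block of $p$ columns of index $s$. Because $p\ell<s-2$ and $p\ell+\ell<s$, the congruences that define $\cL_s$ become equalities for the columns of $\Xi$. Thus $\Xi=(GZ;0;Z)$ for a polynomial matrix $Z$. By Lemma \ref{lem:char}, the top $p\times p$ block of $Z(0)$ is invertible.

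Write $Z=Z'U$, with $U$ unimodular and $Z'$ column reduced, of column degrees $\zeta_1,\dots,\zeta_p$. As $G_\ell$ has full column rank, $GZ'$ is column reduced with degrees $\ell+\zeta_j$. So $\Xi$ has a minor of degree $p\ell+\sum_j\zeta_j$, and
\[
p\ell+\sum_j\zeta_j\le\delta(\Xi)\le\delta(N_r)\le p\ell .
\]
It follows that $Z'$ is constant and that $X(N_r)=X(\Xi)$. Absorbing a constant factor in $U$, we may take $Z'=Z_z$ for some $z\in\C^p$.

Finally, write $\xi=(u;v;x)$. We have $u(0)=0$ and $\xi(0)\notin\cL_3(0)$, so $v(0)\ne0$. The first block of $(S\xi)(0)$ is $v(0)w$. Since $S\xi\in X(\Xi)$, this block is a linear combination of columns of the Taylor coefficients of $GZ_zU$. All those columns lie in $\sum_a\im(G_aZ_z)$. So \eqref{bil} is solvable, and the claim is proved. The matrix \eqref{Rhard} has polynomial size, so this reduces QS to our problem.

For the reverse reduction, let $R$ be any polynomial matrix over $\mathbb Q$. Its indices, and a basis matrix $K_0$ of $\cL_\infty(0)=\cL_{\sigma_r+1}(0)$, are computable in polynomial time from Toeplitz matrices. By Theorem \ref{th:two} we may assume $0\le k\le r(\sigma_r-\sigma_1)$. By Lemmas \ref{lem:char} and \ref{lem:poly}, $\dc(R)\le k$ if and only if some polynomial matrix $N_r$ of degree at most $k$ meets three conditions: its columns lie in the spaces $\cL_{\sigma_j}$; the matrix $[N_r(0),K_0]$ has an inverse; and its block Hankel matrix is a product of two matrices with inner dimension $k$. With the inverse and the two factors as additional unknowns, this is a quadratic system of polynomial size.
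\end{proof}

\section{Examples}\label{sec:ex}

Our first example compares the rank search of \cite{NV} with the optimum. For $s\ge3$, let
\[
R=\begin{bmatrix}1-\la&-\la\\0&\la^s\end{bmatrix},\qquad
N=\begin{bmatrix}1&\la\\-1&1-\la\end{bmatrix},\qquad
RN=\begin{bmatrix}1&0\\-\la^s&1-\la\end{bmatrix}\begin{bmatrix}1&0\\0&\la^s\end{bmatrix}.
\]
The matrix $N$ is a unimodular transformation with degree and McMillan degree $1$. Since $R(0)=\diag(1,0)$, the rank search returns an upper triangular transformation with constant diagonal. Its second column is a multiple of $(f,1)^\T$ with $f\equiv\la/(1-\la)\pmod{\la^s}$. Its degree and its McMillan degree are therefore at least $s-1$.

The second example recovers the classical case. For $R=\left[\begin{smallmatrix}I&-E\\0&\la^sI\end{smallmatrix}\right]$ with $E=\sum_{a\ge1}E_a\la^a$, the matrices $H_{q,q'}$ are, up to permutations, the block Hankel matrices of $E_1,\dots,E_{s-1}$. Then \eqref{ranks} is the formula of Kalman and Tether for the degree of a minimal partial realization \cite{Kal,Tet}.

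Third, let $R=\la I-A$ be $n\times n$. Here $\cY_0=\im A$ and $\cZ_0=\ker A^n$, and only $t=0$ contributes to \eqref{formula}. So $\df(R)$ is the algebraic multiplicity of the eigenvalue $0$ of $A$ minus its geometric multiplicity.

The last example concerns the field of coefficients. The constructions of Section \ref{sec:full} use only rational operations, so a real matrix always has a real optimal full transformation. The reduction of Section \ref{sec:comp}, including Lemma \ref{lem:poly}, also uses only rational operations. A real compact transformation of \eqref{Rhard} with McMillan degree at most $p\ell$ would therefore yield a real solution of the quadratic system. Starting from $v^2+1=0$, we obtain a real polynomial matrix none of whose optimal compact transformations is real.

\section{Conclusions}\label{sec:concl}

The least number of states in a full local Smith-McMillan transformation is $\sum_t\dim(\cY_t\cap\cZ_t)$. It is attained by a unimodular matrix, and it can be found by linear algebra on Toeplitz matrices. For the compact form, the minimum is equally accessible when the matrix has full column rank or at most two distinct structural indices. With one null vector and three distinct indices, the problem is as hard as solving polynomial systems. All our constructions are in exact arithmetic, and we have not studied their numerical stability. Theorem \ref{th:two} approximates $\dc(R)$ within a factor $k-1$ when there are $k\ge2$ distinct indices; we do not know whether a better factor can be achieved in polynomial time.

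\appendix
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\section*{Appendix A}

The proof below applies single-input pole placement along a chain of invariant subspaces, an idea that goes back to \cite{Won}.

\begin{theorem}\label{th:tri}
Let $N\in\cO^{n\times n}$ with $N(0)$ invertible. There is a lower triangular $K\in\cO^{n\times n}$ with $K(0)=I$ such that $NK$ is unimodular and $\delta(NK)\le\delta(N)$.
\end{theorem}
\begin{proof}
After multiplying on the left by $N(0)^{-1}$, we may assume $N(0)=I$. Write $\langle A,B,C\rangle=I+\la C(I-\la A)^{-1}B$, and let $N=\langle A,B,C\rangle$ be a minimal realization. Denote the columns of $B$ by $b_j$ and the rows of $C$ by $c_j$. Direct multiplication gives the feedback and output injection identities
\begin{align}
\langle A,B,C\rangle\,\langle A+BF,B,F\rangle&=\langle A+BF,B,C+F\rangle,\label{fb}\\
\langle A,B,C\rangle\,\langle A-BC,G,C\rangle&=\langle A,B+G,C\rangle.\label{oi}
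\end{align}
Taking $F=-C$ shows that $\langle A,B,C\rangle^{-1}=\langle A-BC,B,-C\rangle$.

We first move the poles to infinity. Let $X_j$ be the smallest $A$-invariant subspace containing $b_j,\dots,b_n$. Then $X_1$ is the whole state space, and we put $X_{n+1}=0$. The vector $b_j$ is cyclic for $A$ on $X_j/X_{j+1}$. So there is a row $F_j$, vanishing on $X_{j+1}$, such that $A+b_jF_j$ is nilpotent on this quotient. Let $F$ have rows $F_j$.

On $X_j$, the terms $b_iF_i$ with $i<j$ vanish, and those with $i>j$ map into $X_{j+1}$. Hence $A+BF$ preserves every $X_j$ and is nilpotent. Moreover $F_i(A+BF)^kb_j=0$ for $i<j$ and all $k\ge0$, so the right factor in \eqref{fb} is lower triangular. We may thus replace $N$ by the product \eqref{fb} and assume that $A$ is nilpotent. After removing the unobservable part, we may also assume that $(C,A)$ is observable.

We now move the zeros to infinity. Put $A^\times=A-BC$. Let $U_j$ be the largest $A^\times$-invariant subspace on which $c_1,\dots,c_j$ vanish. Then $U_0$ is the whole state space and $U_n=0$. The output $c_j$ is observable for $A^\times$ on $U_{j-1}/U_j$. So there is $g_j\in U_{j-1}$ such that $A^\times-g_jc_j$ is nilpotent on this quotient. Let $G$ have columns $g_j$.

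On $U_{j-1}$, the terms $g_ic_i$ with $i<j$ vanish, and those with $i>j$ map into $U_j$. Hence $A^\times-GC$ is nilpotent. Moreover $c_i(A^\times)^kg_j=0$ for $i<j$ and all $k\ge0$, so the right factor in \eqref{oi} is lower triangular. The product $\langle A,B+G,C\rangle$ and its inverse $\langle A^\times-GC,B+G,-C\rangle$ are both polynomial. The size of the realization has not increased, and $K$ is the product of the two triangular factors.
\end{proof}

\end{document}
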